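\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\title{Leverage Score Gradients Reveal the Whole Dataset:\\
A Polynomial-Time Reconstruction Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Song, Xu and Yin proposed inverting the gradient $g(x)$ of a loss on the leverage scores of $\diag(Ax-b)^{-1}A$, where $A\in\R^{n\times d}$. One motivation was the risk that leverage scores expose the training data. Their algorithm, however, takes the data as input and refines an already accurate estimate of the parameter. We prove that the data itself can be reconstructed. Let $d\ge3$ and $n\ge d+3$, and let $(A,b)$ lie outside a proper algebraic subset. From $O(n^3d^2)$ non-adaptive evaluations of a single coordinate of $g$, in an arbitrarily small cube, our algorithm recovers every row of $(A,b)$ and the unknown target scores in polynomial time. Recovery is exact, up to symmetries that leave $g$ unchanged. The rows can be recovered in the same way from any nonconstant polynomial in the leverage scores and their derivatives, without knowing the polynomial. If the data is public and the parameter is hidden, the same queries recover the parameter with no initial guess. The algorithm reads the data from the singular points of the complex poles of $g$. We also prove two limits. The original problem of inverting one gradient value is NP-hard to approximate within any polynomial factor, and reconstruction from local queries needs polynomially many bits of precision.
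\end{abstract}

\section{Introduction}

Leverage scores measure how much each row of a matrix matters, and they guide sampling and reweighting throughout numerical linear algebra. Recent work \cite{lsw24,lsxy24} asks what an observer can learn from them in the following model.

\begin{definition}[Leverage scores and their gradient]\label{def:score}
Let $A\in\R^{n\times d}$ have rank $d$, and let $b,\tau\in\R^n$. If $s_x:=Ax-b$ has no zero entry, let $A_x:=\diag(s_x)^{-1}A$, and let $\sigma(x)\in\R^n$ be the diagonal of $A_x(A_x^\top A_x)^{-1}A_x^\top$. The loss with target $\tau$ and the leverage score gradient are
\[
L_\tau(x):=\tfrac12\|\sigma(x)-\tau\|_2^2,\qquad g(x):=\nabla L_\tau(x).
\]
\end{definition}

Li, Song, Xu and Yin \cite{lsxy24}, whose formal analysis takes $\tau=b$, study the next problem.

\begin{definition}[Gradient inversion problem \cite{lsxy24}]\label{def:inversion}
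Given $A,b,\tau$, a vector $c\in\R^d$ and weights $w\in\R^n$, minimize
\[
L(x):=\tfrac12\|g(x)-c\|_2^2+\tfrac12\|\diag(w)Ax\|_2^2 .
\]
\end{definition}

They analyze a Newton method that starts near the optimum, with a regularizer that makes $L$ strongly convex. Both \cite{lsw24} and \cite{lsxy24} name the reconstruction of private training data as a reason to study inversion. Yet in both papers the data $(A,b)$ is part of the input. We study the privacy question directly.

\begin{definition}[Data reconstruction problem]\label{def:our}
The data $(A,b)$, the target $\tau$ and a parameter $x^*$ are unknown. We may choose offsets $y$ with $\|y\|_\infty\le\rho$ and observe $g(x^*+y)$. The goal is to find the rows of $A_{x^*}$ up to order, and the matching entries of $\tau$ up to a common additive constant.
\end{definition}

This goal is the strongest possible. Reordering the rows, rescaling a row of $(A,b)$, or adding a constant to $\tau$ does not change $g$; for the last operation, note that the scores always sum to $d$. Conversely, the $i$-th row of $A_{x^*}$ together with $x^*$ gives the $i$-th row of $(A,b)$ up to scale.

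It is not clear that $g$ determines the data at all. Each coordinate of $g$ is a sum over all rows, and each summand depends on every row through a matrix inverse. Also, for data in general position, $g$ extends analytically across the hyperplanes $(Ax-b)_i=0$, so it has no real pole or kink that marks them. Our main result is that a small piece of one coordinate of $g$ determines everything, and does so efficiently.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Lemma~\ref{lem:generic}]\label{thm:informal}
Let $d\ge3$ and $n\ge d+3$. There is a randomized polynomial-time algorithm that solves the data reconstruction problem exactly for all rational $(A,b)$ outside a proper algebraic subset, all rational $\tau$ and $x^*$, and every $\rho>0$. It makes $O(n^3d^2)$ non-adaptive queries and reads only the first coordinate of each answer.
\end{theorem}

The algorithm has three further properties.
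\begin{itemize}
\item It works with high probability on an arbitrary dataset after each entry is perturbed by $O(d\log n)$ random bits, at any scale.
\item It does not use the form of the loss. Any nonconstant polynomial in the scores and their derivatives reveals all rows, even if an unknown polynomial regularizer is added. For example, the score of one row reveals all other rows.
\item If $(A,b)$ is known, it returns $x^*$. It needs no initial guess, no regularization, and no knowledge of the signs of $Ax^*-b$.
\end{itemize}
We know of no earlier result for unknown data in this model, even one without a time bound. The algorithm uses many gradient values and uses them at high precision. The next two theorems show what happens with one value, or with low precision.

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]
The optimal value in Definition~\ref{def:inversion} is NP-hard to approximate within any polynomial factor, even for sparse and well-conditioned $A$.
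\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:precision}]
For $d=3$ and a small constant $\rho$, reconstructing random data with $O(\log n)$-bit entries needs answers with $\Omega(n^{1/4})$ bits of precision, however many queries are made.
\end{theorem}

The proof of Theorem~\ref{thm:informal} moves to complex space. All scores share one denominator $Q=\det M$, where $M$ is an unknown symmetric matrix of quadratic forms. We interpolate $Q$ on three-dimensional slices. On each slice, the singular points of the surface $Q=0$ determine the span of the cofactors of $M$. We never compute $M$ itself. Instead, we compute the relations among its cofactors and differentiate them. This gives a space of linear forms in which the rows of the data are no longer coupled by an inverse. Two more linear systems then produce commuting operators whose joint eigenvalues are the rows of $A_{x^*}$.

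\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects definitions and cited facts. Sections~\ref{sec:denominator}, \ref{sec:cofactor} and \ref{sec:row} give the three stages of the algorithm. Section~\ref{sec:generic} proves that almost all data meets our hypotheses. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The two lower bounds are in Appendices~\ref{sec:hard} and \ref{sec:precision}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $e_j$ for a standard basis vector. A \emph{form} is a homogeneous polynomial. The derivative in direction $h$ is $\partial_h$, and $\partial_j:=\partial_{e_j}$. The space of symmetric $m\times m$ matrices is $\Sym_m$. The adjugate of $M$ is $\adj M$, and its entries are the \emph{cofactors} of $M$. Transposes never involve complex conjugation.

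\section{Related Work}\label{sec:related}

\paragraph{Leverage score inversion.}
Recovering $x$ from $\sigma(x)$ was proposed in \cite{lsw24}, and recovering it from $g(x)$ in \cite{lsxy24}. With unrestricted row weights, attaining prescribed scores is the Forster transform problem. It has a convex formulation \cite{bar98} and fast algorithms \cite{jlt25}. In all of these works the matrix is known.

\paragraph{Reconstruction attacks.}
The theory of reconstruction from aggregate statistics begins with \cite{dn03}. Training examples were extracted from neural network gradients in \cite{zlh19}, and \cite{wll23} gives guarantees through tensor decomposition. Extraction attacks on ReLU networks \cite{msdh19,cjm20} use chosen, accurate queries, as we do. They locate hyperplanes through jumps of the gradient, which do not occur in our model.

\paragraph{Determinantal hypersurfaces and arrangements.}
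Our denominator is a multiple of $\sum_{|B|=d}\det(A_B)^2\prod_{i\notin B}(s_x)_i^2$. For $b=0$ it appears in the study of the entropic discriminant \cite{ssv13}. It is a configuration polynomial evaluated at squared slacks, and \cite{pat10,dsw21} relate the singularities of configuration polynomials to their cofactors. The connection between the nodes of a surface and its symmetric determinantal representations is classical \cite{cat81}; \cite{bhors12} uses it to compute representations of quartics. We rely on J\'ozefiak's resolution \cite{joz78}.

Our last stage is an algorithmic form of the Torelli theorem of Dolgachev and Kapranov \cite{dk93} and Vall\`es \cite{val00}. That theorem recovers a general arrangement from its logarithmic bundle, which is presented by the matrix $S(p)K$ below. Our main new step is to obtain a direct sum of copies of this presentation from a scalar statistic. Restriction to subspaces, spaces of derivatives and simultaneous diagonalization are established tools in algebraic learning \cite{kns19,gks20,lra93}.

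\section{Preliminary}\label{sec:prelim}

Throughout the main text, $d\ge3$ and $m:=n-d\ge3$. We use homogeneous coordinates $p=(p_0,\dots,p_d)$ and identify $x$ with $(1,x)$.

\begin{definition}\label{def:M}
Let $s_0(p):=p_0$ and $s_i(p):=\sum_{j=1}^dA_{i,j}p_j-b_ip_0$ for $i\in[n]$. Let the columns of the $n\times m$ matrix $K$ be a basis of $\ker A^\top$, rational when $A$ is, and let $k_i^\top$ be its $i$-th row. Define
\[
S(p):=\diag(s_1(p),\dots,s_n(p)),\qquad M(p):=K^\top S(p)^2K,\qquad Q(p):=\det M(p).
\]
For a matrix $\Gamma$ with $d+1$ rows, write $M_\Gamma(u):=M(\Gamma u)$ and $Q_\Gamma(u):=Q(\Gamma u)$.
\end{definition}

\begin{definition}[Good slice and good plane]\label{def:good}
A matrix $\Gamma\in\CC^{(d+1)\times4}$ is a good slice if, for every nonzero $u\in\CC^4$, the linear map
\[
\Theta_u(Y,h):=M_\Gamma(u)Y+Y^\top M_\Gamma(u)+\partial_hM_\Gamma(u)
\]
from $\CC^{m\times m}\times\CC^4$ to $\Sym_m(\CC)$ is onto. A matrix $\Pi\in\CC^{(d+1)\times3}$ is a good plane if the cofactors of $M_\Pi$ have no common nonzero root.
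\end{definition}

For a constant symmetric matrix $M$, the matrices $MY+Y^\top M$ are exactly the symmetric bilinear forms that vanish on $\ker M\times\ker M$. To see this, reduce $M$ to $\diag(I,0)$ by congruence. They form the tangent space at $M$ to the manifold of symmetric matrices of the same rank. So a slice is good exactly when $M_\Gamma$ is transverse to all these manifolds on $\CC^4\setminus\{0\}$.

\begin{definition}[Regular data]\label{def:regular}
The pair $(A,b)$ is regular if:
\begin{itemize}
\item[(R1)] Any $d+1$ of the forms $s_0,\dots,s_n$ are linearly independent.
\item[(R2)] Writing $s_{d+l}=\sum_{j=0}^d\pi_{l,j}s_j$ for $l\in[m]$, the matrix with entries $1/\pi_{l,j}$ has rank at least $3$.
\item[(R3)] A good slice exists.
\end{itemize}
\end{definition}

By (R1), all minors of $\pi$ are nonzero, so (R2) makes sense. Also, any $d$ rows of $A$ are independent. Hence every nonzero vector in $\ker A^\top$ has at least $d+1$ nonzero entries, and every set of $d+1$ indices is the support of such a vector. We call these vectors of minimal support \emph{circuits}. At most $d$ of the $s_i$ vanish at a nonzero point, so
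\begin{equation}\label{eq:injective}
S(p)z\ne0\quad\text{and}\quad S(p)^2z\neq0\qquad\text{for all nonzero $p\in\CC^{d+1}$ and nonzero $z\in\ker A^\top$.}
\end{equation}

\begin{definition}[Score statistic]
Give a partial derivative of $\sigma_i$ of order $e\ge0$ the weight $e+1$. A score statistic of order $\nu$ is a polynomial in these functions whose monomials have total weight at most $\nu$.
\end{definition}

For example, $\sigma_i$ has order $1$, $L_\tau$ has order $2$, and $g_1=(\partial_1\sigma)^\top(\sigma-\tau)$ has order $3$.

\begin{fact}[\cite{joz78}; see also {\cite[Section 3.2]{gm05}}]\label{fac:joz}
Let $R$ be a polynomial ring over $\CC$, let $M$ be a symmetric $m\times m$ matrix of quadratic forms, and let $I$ be the ideal of its cofactors. Then $I$ has codimension at most $3$. If equality holds, the sequence
\[
0\to\{Z:Z^\top=-Z\}\xrightarrow{d_3}\{Y:\tr Y=0\}\xrightarrow{d_2}\Sym_m(R)\xrightarrow{d_1}R\to R/I\to0
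\]
is exact. Here all matrices are $m\times m$ over $R$, and
\[
d_3(Z)=ZM,\qquad d_2(Y)=MY+Y^\top M,\qquad d_1(X)=\tr(X\adj M).
\]
\end{fact}

\begin{fact}[Resultants, see \cite{clo05}]\label{fac:res}
The resultant of $e$ forms of degree $D$ in $e$ variables has degree $eD^{e-1}$ in their coefficients. It vanishes exactly when they have a common nonzero complex root. If any family of forms of degree $D$ in $e$ variables has no such root, then neither do $e$ general linear combinations of its members.
\end{fact}

\begin{fact}[Parametric transversality, see \cite{gp74}]\label{fac:sard}
If a smooth map $\mathcal M$ on a product of manifolds $\Omega\times U$ is transverse to a submanifold of its target, then so is $\mathcal M(G,\cdot)$ for almost every $G\in\Omega$.
\end{fact}

We also use the Schwartz--Zippel lemma and textbook facts on depth and regular sequences \cite{eis95}. Over $\Q$, the following take polynomial time in the bit model: solving linear systems, computing greatest common divisors and square-free parts in three variables, and finding rational roots of univariate polynomials \cite{gg13}.

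\section{Denominator Computation}\label{sec:denominator}

We first show that every nonconstant statistic exposes $Q$ on a good slice.

\begin{lemma}\label{lem:denominator}
Suppose (R1) holds for real data.
\begin{itemize}
\item Part 1. We have $Q(p)>0$ for all real $p\ne0$. At $p=(1,x)$,
\begin{equation}\label{eq:dual}
\sigma_i(x)=1-s_i(p)^2\,k_i^\top M(p)^{-1}k_i .
\end{equation}
This formula extends $\sigma$ analytically to all of $\R^d$.
\item Part 2. A score statistic of order $\nu$ is bounded on $\R^d$. It equals $U(x)/Q(1,x)^\nu$ for a polynomial $U$ of degree at most $2m\nu$.
\item Part 3. If $v^\top\partial_1\sigma$ vanishes identically, then $v$ is a multiple of $\one$.
\item Part 4. For every $\tau$, the function $g_1$ is nonconstant.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} By \eqref{eq:injective}, $M(p)$ is positive definite for real $p\ne0$. If no slack vanishes, then $S(p)K$ has rank $n-d$ and $A_x^\top S(p)K=A^\top K=0$. The orthogonal projections onto the column spaces of $A_x$ and $S(p)K$ therefore sum to $I_n$. Their diagonals give \eqref{eq:dual}.

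{\bf Proof of Part 2.} The right side of \eqref{eq:dual} is homogeneous of degree $0$ with denominator $Q$. Its derivatives of order $e$ are homogeneous of degree $-e$ with denominator $Q^{e+1}$. By Part 1 they are bounded on $\{p\in\R^{d+1}:\|p\|_2\ge1\}$. Both claims follow by taking sums and products.

{\bf Proof of Part 3.} By homogeneity, as $\lambda\to\infty$ the vector $\sigma(x+\lambda e_1)$ tends to the value of \eqref{eq:dual} at $p=(0,1,0,\dots,0)$. This limit does not depend on $x$. So a polynomial in $\sigma(x)$ that is independent of $x_1$ is constant. In particular, $v^\top\sigma$ is constant.

For each $B\subset[n]$ of size $d$, there is an $x$ with $s_i(1,x)=0$ for all $i\in B$. There $\sigma_i=1$ for $i\in B$. The scores are nonnegative and sum to $d$, so $\sigma(x)$ is the indicator vector of $B$. Thus $\sum_{i\in B}v_i$ does not depend on $B$. Exchanging one element of $B$ shows that all $v_i$ are equal.

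{\bf Proof of Part 4.} If $g_1$ is constant, then it is zero because $L_\tau$ is bounded. As in Part 3, $L_\tau$ is then constant, and evaluating at the indicator vectors shows that $\tau$ is a multiple of $\one$. Hence $\|\sigma(x)\|_2^2$ is constant, with value $d$. But no row of $A$ or $K$ is zero, so $0<\sigma_i(x)<1$ whenever no slack vanishes. This gives $\|\sigma(x)\|_2^2<d$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nodes}
Let $\Gamma$ be a good slice. In $R=\CC[u_1,\dots,u_4]$, let $I$ be the ideal of cofactors of $M_\Gamma$, and let $J$ be the ideal of first partial derivatives of $Q_\Gamma$.
\begin{itemize}
\item Part 1. We have $J\subseteq I$, and the two ideals define the same finite subscheme of $\PP^3$.
\item Part 2. The form $Q_\Gamma$ is irreducible over $\CC$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} The identity $\partial_hQ_\Gamma=\tr(\adj M_\Gamma\cdot\partial_hM_\Gamma)$ gives $J\subseteq I$. Fix $u\ne0$, and let $\mathcal K=\ker M_\Gamma(u)$ have dimension $e$. Since $\Gamma$ is good,
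\begin{equation}\label{eq:normal}
h\longmapsto \partial_hM_\Gamma(u)|_{\mathcal K\times\mathcal K}
\end{equation}
maps $\CC^4$ onto the symmetric bilinear forms on $\mathcal K$. It sends $h=u$ to zero by Euler's identity. Hence $\binom{e+1}{2}\le3$, so $e\le2$.

If $e=0$, then $Q_\Gamma(u)\ne0$, and some partial derivative is nonzero by Euler's identity. If $e=1$ and $v$ spans $\mathcal K$, then $\adj M_\Gamma(u)=\lambda vv^\top$ with $\lambda\ne0$. So $\partial_hQ_\Gamma(u)=\lambda v^\top\partial_hM_\Gamma(u)v$ is nonzero for some $h$. In these two cases both ideals are the unit ideal near $[u]$.

If $e=2$, apply a constant congruence so that $M_\Gamma(u)=\diag(0,0,I_{m-2})$. In an affine chart around $[u]$, write the Schur complement of the lower block as $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\gamma\end{smallmatrix}\right)$. Its differential at $[u]$ is \eqref{eq:normal}, so $\alpha,\beta,\gamma$ are local coordinates. Over the local ring, $M_\Gamma$ is congruent to the direct sum of this matrix and an invertible one. Hence $I$ localizes to the maximal ideal $(\alpha,\beta,\gamma)$, and $Q_\Gamma$ is a unit times $\alpha\gamma-\beta^2$. This function has a nonsingular Hessian, so by Nakayama's lemma its derivatives also generate the maximal ideal.

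The two ideals thus agree at every point of $\PP^3$. Their zeros are isolated, and hence finite in number.

{\bf Proof of Part 2.} Part 1 implies $Q_\Gamma\ne0$. If $Q_\Gamma=FF'$ with both factors nonconstant, then $J$ vanishes on the infinite set $\{F=F'=0\}\subset\PP^3$. This contradicts Part 1.
\end{proof}

From here on, the spaces that we compute are rational. Ranks of rational linear systems do not change over $\CC$, so we may argue over either field.

\begin{lemma}\label{lem:interpolate}
Suppose (R1) holds for rational data. Let $F=F_0+F_1$, where $F_0$ is a score statistic of order $\nu$ and $F_1$ is a polynomial of degree at most $\nu$, both with rational coefficients. Let $\Gamma$ be a good slice with rational columns $(1,y_1),\dots,(1,y_4)$, and suppose $F_0(y_1)\ne F_0(y_2)$.

Then $Q_\Gamma$ can be computed up to a scalar, in polynomial time, from the values of $F$ at $O(\nu^3n^3)$ fixed convex combinations of $y_1,\dots,y_4$.
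\end{lemma}

\begin{proof}
Put $u_4=1-u_1-u_2-u_3$ and $f(u_1,u_2,u_3):=F(\sum_ju_jy_j)$. Let $q$ be the corresponding dehomogenization of $Q_\Gamma$. By Lemma~\ref{lem:nodes}, $q$ is irreducible of degree $2m$. By Lemma~\ref{lem:denominator}, $f=U_0/q^\nu$, where both polynomials have degree at most $\Delta:=(2m+1)\nu$.

Evaluate $f$ on the grid $\{0,\frac1{6\Delta},\dots,\frac{2\Delta}{6\Delta}\}^3$. Solve the linear equations $U=fV$ on this grid for a nonzero pair of polynomials of degree at most $\Delta$. Such a pair exists. For any such pair, $Uq^\nu-U_0V$ has degree at most $2\Delta$ and vanishes on the grid, so it is zero. Therefore $V\neq0$ and $f=U/V$.

The function $f$ is not a polynomial. Otherwise the restriction of $F_0$ would be a bounded nonconstant polynomial on $\R^3$. So the denominator of $U/V$ in lowest terms is a positive power of $q$, up to a scalar. Take its square-free part and homogenize.
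\end{proof}

\section{Cofactor Computation}\label{sec:cofactor}

For a good slice or good plane $\Gamma$, let $\mathcal C_\Gamma$ be the span of the cofactors of $M_\Gamma$. It consists of forms of degree $2m-2$. Section~\ref{sec:span} computes this span on a slice. Section~\ref{sec:relations} computes the relations among cofactors in all $d+1$ variables.

\subsection{The Span of the Cofactors}\label{sec:span}

Saturation bounds like the one below are known \cite{dim13}. We include a short proof.

\begin{lemma}\label{lem:saturate}
In the setting of Lemma~\ref{lem:nodes}, a form $f$ of degree $2m-2$ lies in $\mathcal C_\Gamma$ if and only if $u_j^{6m}f\in J$ for all $j\in[4]$. Hence $\mathcal C_\Gamma$ can be computed from $Q_\Gamma$ by a linear system of size $\poly(m)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nodes} and Fact~\ref{fac:joz}, both $I$ and $J$ have codimension $3$, and $R/I$ has projective dimension at most $3$. The Auslander--Buchsbaum formula shows that $R/I$ has positive depth at $(u_1,\dots,u_4)$. That is, $I$ is saturated. So $u_j^{6m}f\in J\subseteq I$ for all $j$ implies $f\in I$. The part of $I$ of degree $2m-2$ is $\mathcal C_\Gamma$.

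For the converse, put $D=2m-1$. Take general generators $f_1,\dots,f_4$ of $J$ of degree $D$. Then $f_1,f_2,f_3$ is a regular sequence. Let $B=R/(f_1,f_2,f_3)$, and let $\ell$ be a general linear form. It is a nonzerodivisor on $B$, and $B/\ell B$ has Hilbert series $(1+t+\dots+t^{D-1})^3$. So multiplication by $\ell$ is a bijection $B_e\to B_{e+1}$ for $e\ge3D-3$.

Since $(R/J)_e$ is the cokernel of $f_4:B_{e-D}\to B_e$, multiplication by $\ell$ is a bijection $(R/J)_e\to(R/J)_{e+1}$ for $e\ge4D-3=8m-7$. By Lemma~\ref{lem:nodes}, a power of $\ell$ multiplies each element of $I$ into $J$. Hence $I$ and $J$ agree in every degree $e\ge8m-7$. For $f\in\mathcal C_\Gamma$, the form $u_j^{6m}f$ lies in $I$ and has degree $8m-2$, so it lies in $J$.
\end{proof}

\subsection{The Relations Among the Cofactors}\label{sec:relations}

For a constant $m\times m$ matrix $Y$, define the symmetric matrix of quadratic forms
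\[
X_Y(p):=M(p)Y+Y^\top M(p).
\]

\begin{lemma}\label{lem:relations}
Let $\Gamma$ be a good slice or a good plane.
\begin{itemize}
\item Part 1. The map $E\mapsto\tr(E\adj M_\Gamma)$ is a bijection from $\Sym_m$ to $\mathcal C_\Gamma$.
\item Part 2. The map $Y\mapsto X_Y\circ\Gamma$ is a bijection onto the space of symmetric matrices $X$ of quadratic forms for which $\tr(X\adj M_\Gamma)$ is a scalar multiple of $Q_\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases the cofactor ideal has codimension $3$, so Fact~\ref{fac:joz} applies.

{\bf Proof of Part 1.} The map is onto by definition. An element of its kernel lies in the image of $d_2$, and that image contains no nonzero constant matrix.

{\bf Proof of Part 2.} We have $\tr((X_Y\circ\Gamma)\adj M_\Gamma)=2\tr(Y)Q_\Gamma$. Conversely, suppose $\tr(X\adj M_\Gamma)=\lambda Q_\Gamma$. Then $X-\frac\lambda mM_\Gamma$ lies in $\ker d_1$, so it equals $d_2(Y')$. By comparing degrees we may take $Y'$ constant. Then $X=X_Y\circ\Gamma$ for $Y=Y'+\frac\lambda{2m}I_m$.

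For injectivity, note first that $Q_\Gamma\ne0$ by Lemma~\ref{lem:nodes} if $\Gamma$ is a slice. It is also nonzero for a good plane. Otherwise $\adj M_\Gamma$ would have rank at most one, so any two of its rows would be proportional over the field of rational functions. Write it as $f\,vv^\top$, with $f$ a form and $v$ a vector of coprime forms. Having no common root forces $f$ to be a constant, so $v$ has degree $m-1$. Then $M_\Gamma v=0$ gives, for any constant $w\neq0$, the identity $M_\Gamma vw^\top+wv^\top M_\Gamma=0$. Moreover, the first paragraph with $\lambda=0$ gives a traceless constant $Y'$ with $d_2(Y')=M_\Gamma$. So $Y_0:=I_m-2Y'$ has trace $m$ and $X_{Y_0}\circ\Gamma=0$. The traceless matrix $vw^\top-\frac{w^\top v}{m}Y_0$ therefore lies in $\ker d_2$ and equals $ZM_\Gamma$. Applying it to $v$ gives $Y_0v=mv$. The entries of $v$ are linearly independent by Part 1, so $Y_0=mI_m$. This contradicts $\tr Y_0=m$.

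Now suppose $X_Y\circ\Gamma=0$. Since $Q_\Gamma\neq0$, we get $\tr Y=0$, so $Y$ lies in the image of $d_3$. That image contains no nonzero constant matrix, and hence $Y=0$.
\end{proof}

Each slice gives these spaces in its own arbitrary basis. We align the bases by making all slices contain one plane.

\begin{lemma}\label{lem:glue}
Let $r=\binom{m+1}2$ and $N=\binom{d+2}2$. Suppose that:
\begin{itemize}
\item $\Pi$ is a rational good plane;
\item for each $a\in[N]$, appending the rational column $(1,q_a)$ to $\Pi$ gives a good slice $\Gamma_a$;
\item no nonzero quadratic form vanishes at all the points $(1,q_a)$.
\end{itemize}
From $\Gamma_1,\dots,\Gamma_N$ and nonzero multiples of $Q_{\Gamma_1},\dots,Q_{\Gamma_N}$, one can compute in polynomial time an $r\times m^2$ matrix $\Xi(p)$ of quadratic forms with columns
\[
\theta(X_{Y_1}(p)),\ \dots,\ \theta(X_{Y_{m^2}}(p)).
\]
Here $\theta:\Sym_m(\Q)\to\Q^r$ is some linear isomorphism and $Y_1,\dots,Y_{m^2}$ is some basis of $\Q^{m\times m}$. Neither needs to be known.
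\end{lemma}

\begin{proof}
Compute each $\mathcal C_{\Gamma_a}$ by Lemma~\ref{lem:saturate}. By Part 1 of Lemma~\ref{lem:relations}, setting $u_4=0$ maps it bijectively onto $\mathcal C_\Pi$. Choose a basis $f_1,\dots,f_r$ of $\mathcal C_\Pi$. There is a unique basis $E_1,\dots,E_r$ of $\Sym_m$ with $f_\alpha=\tr(E_\alpha\adj M_\Pi)$. Let $\theta$ give coordinates in this basis. We compute the unique lift $f_{\alpha,a}\in\mathcal C_{\Gamma_a}$ of $f_\alpha$. It equals $\tr(E_\alpha\adj M_{\Gamma_a})$.

Next compute the space $\mathcal G_a$ of vectors $\xi$ of $r$ quadratic forms in $u$ such that $\sum_\alpha\xi_\alpha f_{\alpha,a}$ is a scalar multiple of $Q_{\Gamma_a}$. By Part 2 of Lemma~\ref{lem:relations},
\[
\mathcal G_a=\{\theta(X_Y\circ\Gamma_a):Y\in\Q^{m\times m}\}.
\]
By the same lemma, setting $u_4=0$ maps each $\mathcal G_a$ bijectively onto the common space $\{\theta(X_Y\circ\Pi)\}$. Choose a basis of that space. It corresponds to a basis $Y_1,\dots,Y_{m^2}$ of $\Q^{m\times m}$. Lift its $l$-th element to $\mathcal G_a$ and evaluate at $u=e_4$. The result is $\theta(X_{Y_l}(1,q_a))$. Quadratic interpolation over $a\in[N]$ gives the $l$-th column of $\Xi$.
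\end{proof}

\section{Row Computation}\label{sec:row}

In this section the data is rational and satisfies (R1) and (R2), and $\Xi$ is the matrix of Lemma~\ref{lem:glue}. Put $k_0:=K^\top b$. Since $K^\top A=0$,
\begin{equation}\label{eq:gale}
\sum_{i=0}^ns_i(p)\,k_i=0 .
\end{equation}
The $m$ coordinates of \eqref{eq:gale} are independent linear relations among $s_0,\dots,s_n$. These $n+1$ forms span a space of dimension $d+1$, so \eqref{eq:gale} generates all of their relations.

\begin{definition}\label{def:W}
For a space $W$ of vector-valued forms of degree $e$, let $W^+$ be the space of vector-valued forms of degree $e+1$ whose first partial derivatives all lie in $W$. Let $W_1$ be the span of the first partial derivatives of the rows of $\Xi$, and put $W_2:=W_1^+$ and $W_3:=W_2^+$.

Let $V_e:=\spn\{s_i^ek_i:0\le i\le n\}$, and let $V_e^m$ be the space of $m\times m$ matrices whose columns lie in $V_e$. Let $\eta:\Q^{m\times m}\to\Q^{m^2}$ be the isomorphism $\eta(Z):=(\tr(Z^\top Y_l))_{l\in[m^2]}$.
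\end{definition}

The spaces $W_e$ can be computed from $\Xi$, while the spaces $V_e$ display the data. We show that they agree up to the constant map $\eta$.

\begin{lemma}\label{lem:W1}
The following hold.
\begin{itemize}
\item Part 1. For scalars $\lambda_i$, we have $\sum_{i=0}^n\lambda_is_ik_i=0$ if and only if all $\lambda_i$ are equal.
\item Part 2. $W_1=\eta(V_1^m)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} By \eqref{eq:gale}, it suffices to show that $s_1k_1,\dots,s_nk_n$ are independent. A relation among them gives $\sum_{i=1}^n\lambda_iz_is_i=0$ for each circuit $z$. By (R1), $\lambda$ vanishes on the support of $z$. Every index lies in the support of some circuit.

{\bf Proof of Part 2.} For $U\in\Q^{n\times m}$, define the symmetric matrix of linear forms
\[
\iota(U):=K^\top S(p)U+U^\top S(p)K .
\]
We claim that $\iota$ is injective. Suppose $\iota(U)=0$, and let $z=Kv$ be a circuit. Then
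\[
0=\tfrac12v^\top\iota(U)v=\sum_{i=1}^nz_i(Uv)_i\,s_i(p).
\]
By (R1), $(Uv)_i=0$ on the support of $z$. Fix $i$ and a set $B\ni i$ of size $d$. The $m$ circuits with supports $B\cup\{j\}$, $j\notin B$, form a basis of $\ker A^\top$. So the $i$-th row of $U$ vanishes on a basis of $\Q^m$. This proves the claim.

Since $\partial_hM(p)=2K^\top S(p)S(h)K$, we have
\begin{equation}\label{eq:derivative}
\partial_hX_Y=2\,\iota(S(h)KY).
\end{equation}
Every quadratic form $\xi$ satisfies $(\partial_j\xi)(h)=(\partial_h\xi)(e_j)$. Hence $W_1$ consists of the linear maps
\[
h\longmapsto\big(\varphi(\partial_hX_{Y_l})\big)_{l\in[m^2]},
\]
where $\varphi$ ranges over all linear functionals on symmetric matrices of linear forms. As $\iota$ is injective, $\varphi\circ\iota$ ranges over all linear functionals on $\Q^{n\times m}$. By \eqref{eq:derivative}, $W_1$ is therefore spanned by the maps
\[
h\longmapsto\big(s_i(h)\,k_i^\top Y_le_a\big)_{l\in[m^2]}=\eta\big(s_i(h)\,k_ie_a^\top\big),\qquad i\in[n],\ a\in[m].
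\]
By \eqref{eq:gale}, adding the index $i=0$ does not change this span.
\end{proof}

The next lemma is the only one that uses (R2). Geometrically, (R2) says that the points $[s_0],\dots,[s_n]$ do not lie on a rational normal curve, which is the exceptional case in \cite{dk93,val00}. We write $\ell\wedge s$ for the exterior product of two linear forms.

\begin{lemma}\label{lem:prolong}
The following hold.
\begin{itemize}
\item Part 1. $V_1^+=V_2$.
\item Part 2. $V_2^+=V_3$.
\item Part 3. For $e\in\{2,3\}$, the $n+1$ elements $s_i^ek_i$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiation gives $V_{e+1}\subseteq V_e^+$. We prove the reverse inclusions.

{\bf Proof of Part 1.} Let $X\in V_1^+$. There are linear forms $\ell_0,\dots,\ell_n$ with $\partial_hX=\sum_i\ell_i(h)s_ik_i$. Symmetry of second derivatives gives $\sum_i(\ell_i\wedge s_i)k_i=0$. So the products $\ell_i\wedge s_i$ satisfy every linear relation that the $s_i$ satisfy. In particular,
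\begin{equation}\label{eq:wedge}
\ell_{d+l}\wedge s_{d+l}=\sum_{i=0}^d\pi_{l,i}\,\ell_i\wedge s_i\qquad(l\in[m]).
\end{equation}
Write $\ell_i=\sum_{j=0}^d\lambda_{i,j}s_j$. For distinct $i,j\in\{0,\dots,d\}$, compare the coefficients of $s_j\wedge s_i$ in \eqref{eq:wedge} and divide by $\pi_{l,i}\pi_{l,j}$. This gives
\[
\frac{\lambda_{d+l,j}-\lambda_{i,j}}{\pi_{l,j}}=\frac{\lambda_{d+l,i}-\lambda_{j,i}}{\pi_{l,i}} .
\]
Define $v_j:=(1/\pi_{l,j})_{l\in[m]}$ and $\mu_j:=(\lambda_{d+l,j}/\pi_{l,j})_{l\in[m]}$. The last equation becomes
\[
\mu_j-\lambda_{i,j}v_j=\mu_i-\lambda_{j,i}v_i .
\]
Thus the lines $\mu_j+\Q v_j$, $0\le j\le d$, meet pairwise. No two are parallel, because the $2\times2$ minors of $\pi$ are nonzero. Distinct lines that meet pairwise are either concurrent or coplanar. By (R2), their directions span at least three dimensions, so these lines are concurrent.

Therefore $\lambda_{i,j}$ has a common value $\gamma_j$ for all $i\in\{0,\dots,d\}\setminus\{j\}$. Put $\ell:=\sum_j\gamma_js_j$. Then $(\ell_i-\ell)\wedge s_i=0$ for $i\le d$, and by \eqref{eq:wedge} the same holds for $i>d$. So $\ell_i=\ell+2\beta_is_i$ for some scalars $\beta_i$. By \eqref{eq:gale}, $\ell$ contributes nothing to $\partial_hX$. Hence $X$ and $\sum_i\beta_is_i^2k_i$ have the same derivatives, and they are equal.

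{\bf Proof of Part 2.} Let $X\in V_2^+$, and write $\partial_hX=\sum_i\ell_i(h)s_i^2k_i$. Symmetry of second derivatives gives $\sum_i(\ell_i\wedge s_i)(h,h')\,s_ik_i=0$ for all $h,h'$. By Part 1 of Lemma~\ref{lem:W1}, all the products $\ell_i\wedge s_i$ equal one alternating form $\omega$. Then $\omega\wedge s_i=0$ for every $i$. The $s_i$ span all linear forms in $d+1\ge3$ variables, so $\omega=0$. Thus $\ell_i=3\beta_is_i$ for some scalars $\beta_i$, and $X=\sum_i\beta_is_i^3k_i$.

{\bf Proof of Part 3.} Suppose $\sum_i\beta_is_i^2k_i=0$. Differentiating and applying Part 1 of Lemma~\ref{lem:W1} shows that the forms $\beta_is_i$ are all equal. No two of the $s_i$ are proportional, so all $\beta_i$ vanish. For $e=3$, differentiate in a direction $h$ with every $s_i(h)\ne0$ and apply the case $e=2$.
\end{proof}

\begin{lemma}\label{lem:rows}
Suppose no entry of $b$ is zero. Then $\partial_0:W_3\to W_2$ is invertible, and the operators $T_j:=\partial_0^{-1}\partial_j$ on $W_3$, $j\in[d]$, are simultaneously diagonalizable. Their joint eigenvalues are the zero vector and the $n$ rows of $A_x$ at $x=0$. These rows can be computed from $\Xi$ in polynomial time.
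\end{lemma}

\begin{proof}
The operation $W\mapsto W^+$ commutes with direct sums and with constant isomorphisms of the target. So Lemmas~\ref{lem:W1} and \ref{lem:prolong} show that, for $e\in\{2,3\}$, the elements $\eta(s_i^ek_ie_a^\top)$ with $0\le i\le n$ and $a\in[m]$ form a basis of $W_e$. In these bases, $\partial_j$ is diagonal with entries $3s_i(e_j)$.

We have $s_0(e_0)=1$ and $s_i(e_0)=-b_i\ne0$, so $\partial_0$ is invertible. The eigenvalue of $T_j$ on the $i$-th block is $0$ for $i=0$, and $A_{i,j}/(-b_i)$ for $i\in[n]$. This identifies the joint eigenvalues. They are distinct by (R1).

Each $W_e$ comes from a linear system of polynomial size. Try the combinations $\sum_j\lambda^jT_j$ for $\lambda=1,\dots,d\binom{n+1}2+1$. At least one has $n+1$ distinct eigenvalues, since each pair of joint eigenvalues excludes at most $d$ choices of $\lambda$. Its eigenvalues are rational. Compute one eigenvector for each of them and apply $T_1,\dots,T_d$ to it.
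\end{proof}

\section{Random Data is Regular}\label{sec:generic}

The matrix $M$ is far from a generic symmetric matrix, because $K$ and $S(p)$ are built from the same $A$. Condition (R3) therefore needs its own proof.

\begin{lemma}\label{lem:exists}
There is a complex pair $(A,b)$ that satisfies (R1) and (R3).
\end{lemma}

\begin{proof}
Fix a pair $(A',b')$ that satisfies (R1), with kernel basis $K'$, and fix an injective $\Gamma\in\CC^{(d+1)\times4}$. Let $\Omega$ be the nonempty open set of $G\in\mathrm{GL}_n(\CC)$ for which $(GA',Gb')$ satisfies (R1). This pair has kernel basis $G^{-\top}K'$. Let $\mathcal M(G,u)$ be its matrix $M_\Gamma(u)$. By Fact~\ref{fac:sard}, it suffices to show that $\mathcal M$ is transverse on $\Omega\times(\CC^4\setminus\{0\})$ to each of the finitely many manifolds of symmetric matrices of fixed rank.

Fix $(G,u)$, and write $K$, $S=\diag(s)$ and $M$ for the values there. We must obtain every symmetric bilinear form on $\ker M$ as the restriction of a derivative of $\mathcal M$. Take any matrix $T$ with $Ts=0$, and replace $G$ by $(I-\epsilon T)G$. This leaves $s$ unchanged and replaces $K$ by $(I+\epsilon T^\top+O(\epsilon^2))K$. The derivative of $\mathcal M$ is $K^\top(TS^2+S^2T^\top)K$. On $\mathcal Z:=K\ker M$, it is the form
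\begin{equation}\label{eq:variation}
(z,z')\longmapsto z^\top TS^2z'+z'^\top TS^2z .
\end{equation}

By \eqref{eq:injective}, $S^2$ is injective on $\mathcal Z$. Moreover, $s\notin S^2\mathcal Z$. Indeed, if $S^2z=s$ with $z=Kv$ and $v\in\ker M$, then $z_is_i=1$ whenever $s_i\ne0$. This gives the contradiction
\[
0=v^\top Mv=z^\top S^2z=z^\top s=|\{i:s_i\ne0\}|>0 .
\]
So we can choose $T$ with $Ts=0$ such that $TS^2$ is any prescribed linear map $\mathcal Z\to\CC^n$. Hence \eqref{eq:variation} ranges over all symmetric bilinear forms on $\mathcal Z$.
\end{proof}

\begin{lemma}\label{lem:generic}
The following hold.
\begin{itemize}
\item Part 1. There is a nonzero polynomial of degree $n^{O(d)}$ in the entries of $(A,b)$ whose nonvanishing implies regularity. In particular, for an absolute constant $C$, if the entries are independent and each is uniform on its own set of at least $n^{Cd}/\delta$ numbers, then $(A,b)$ is regular with probability at least $1-\delta$.
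\item Part 2. Fix regular data. There is a nonzero polynomial of degree $O(n^9)$ in $y_1,\dots,y_4\in\CC^d$ with the following property. Where it does not vanish, the columns $(1,y_1),\dots,(1,y_4)$ form a good slice, and the first three form a good plane.
\end{itemize}
\end{lemma}

\begin{proof}
We first give an algebraic certificate for good slices. Split $A$ into its first $d$ rows $A^{(1)}$ and its remaining rows $A^{(2)}$. When $\det A^{(1)}\ne0$, we may take
\[
K=\begin{pmatrix}-(A^{(2)}\adj A^{(1)})^\top\\ \det(A^{(1)})\,I_m\end{pmatrix},
\]
since goodness does not depend on the kernel basis. In the matrix of $\Theta_u$, replace the four columns $\partial_jM_\Gamma$ by the sixteen columns $u_i\partial_jM_\Gamma$. For $u\neq0$ the range is unchanged, and all entries are now quadratic in $u$. The maximal minors are forms of degree $m(m+1)$ in $u$. Their coefficients have degree $O(m^2d)$ in $(A,b,\Gamma)$.

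Start from any triple $(A,b,\Gamma)$ in which (R1) holds and $\Gamma$ is good. By Fact~\ref{fac:res}, four fixed linear combinations of these minors have a nonzero resultant there. This resultant is a polynomial $\mathcal P(A,b,\Gamma)$ of degree $O(m^6\cdot m^2d)=O(n^9)$. Wherever $\mathcal P$ and $\det A^{(1)}$ are nonzero, the slice is good.

{\bf Proof of Part 1.} Construct $\mathcal P$ from the triple of Lemma~\ref{lem:exists}, and fix its $\Gamma$. Multiply by the $\binom{n+1}{d+1}$ determinants that express (R1). Multiply also by the numerator of one $3\times3$ minor of $(1/\pi_{l,j})$. This numerator has degree $O(d)$ by Cramer's rule. It is nonzero because $\pi$ can be prescribed freely. The product is the required polynomial, and the Schwartz--Zippel lemma gives the probability bound.

{\bf Proof of Part 2.} By (R3) and the certificate, the good slices contain a dense open set. So some good slice has no zero in its first row. Rescaling columns preserves goodness, so we may take that row to be all ones. The certificate built at this slice is a nonzero polynomial in $y_1,\dots,y_4$.

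By Lemma~\ref{lem:nodes}, the cofactors have finitely many common projective zeros in this slice. A general plane inside it avoids them and has a basis of vectors of the form $(1,y)$. By Fact~\ref{fac:res}, the resultant of three suitable combinations of cofactors is then a nonzero polynomial of degree $O(m^3)$ in $y_1,y_2,y_3$. Where it is nonzero, the plane is good. Take the product of the two polynomials.
\end{proof}

\section{Main Result}\label{sec:main}

We now combine the three stages.

\begin{algorithm}[!ht]
\caption{Reconstruction from an oracle $y\mapsto F(x^*+y)$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Reconstruct}{$n,d,\nu,\rho,\delta$}\Comment{Theorem~\ref{thm:main}}
\State Fix an equally spaced grid in $[-\rho,\rho]^d$ with $\poly(n,\nu)/\delta$ points per side.
\State Draw $y_1,y_2,y_3,q_1,\dots,q_N$ independently from the grid, where $N=\binom{d+2}2$.
\For{$a=1\to N$}
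\State Let $\Gamma_a$ have columns $(1,y_1),(1,y_2),(1,y_3),(1,q_a)$.
\State Query the oracle and compute $Q_{\Gamma_a}$.\Comment{Lemma~\ref{lem:interpolate}}
\State Compute the cofactor span $\mathcal C_{\Gamma_a}$.\Comment{Lemma~\ref{lem:saturate}}
\EndFor
\State Compute the matrix of relations $\Xi$.\Comment{Lemma~\ref{lem:glue}}
\State Compute $W_1,W_2,W_3$ and $T_1,\dots,T_d$.\Comment{Lemma~\ref{lem:rows}}
\State \Return the nonzero joint eigenvalues of $T_1,\dots,T_d$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge3$, $n\ge d+3$ and $\delta\in(0,1)$, and let $\rho>0$ be rational. Let $(A,b)$ be rational and regular. Let $x^*\in\Q^d$ be such that $Ax^*-b$ has no zero entry. Let $F=F_0+F_1$, where $F_0$ is a nonconstant score statistic of order $\nu$ and $F_1$ is a polynomial of degree at most $\nu$, both with rational coefficients.

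Algorithm~\ref{alg:main} is given only $n,d,\nu,\rho,\delta$. It makes $O(\nu^3n^3d^2)$ non-adaptive queries to $y\mapsto F(x^*+y)$, all with $\|y\|_\infty\le\rho$. With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item Part 1. It outputs exactly the set of rows of $A_{x^*}$. Its time is polynomial in $n$, $\nu$, $\log(1/\delta)$, and the bit lengths of $\rho$ and of the answers.
\item Part 2. From the output and $x^*$, one obtains every row of $(A,b)$ up to scale. From the output and $(A,b)$, one obtains $x^*$. Both take polynomial time.
\item Part 3. The choice $F=g_1$ is allowed for every $\tau\in\Q^n$, with $\nu=3$. In this case $n-1$ further non-adaptive queries determine $\tau$ modulo $\one$, in the order of the output rows.
\item Part 4. For $F=g_1$, suppose a bound $B$ on the bit lengths of $A,b,\tau,x^*,\rho$ is known. Then answers with error $2^{-\poly(n,B,\log(1/\delta))}$ suffice, and the total time is $\poly(n,B,\log(1/\delta))$.
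\end{itemize}
\end{theorem}

\begin{proof}
Translating $x^*$ to the origin replaces $b$ by $b-Ax^*$. This is a linear change of $p$ that fixes $s_0$, so it preserves regularity. We may therefore assume that $x^*=0$ and that $b$ has no zero entry.

{\bf Proof of Part 1.} We need three events:
\begin{itemize}
\item all slices $\Gamma_a$ and their common plane are good;
\item the points $(1,q_a)$ determine quadratic forms;
\item $F_0(y_1)\ne F_0(y_2)$.
\end{itemize}
Each holds outside the zero set of a nonzero polynomial of degree $\poly(n,\nu)$ in the sampled points. For the first, use Part 2 of Lemma~\ref{lem:generic}. For the second, use the interpolation determinant. For the third, clear denominators using Part 2 of Lemma~\ref{lem:denominator}. By the Schwartz--Zippel lemma, all three hold with probability at least $1-\delta/2$.

On these events, Lemmas~\ref{lem:interpolate}, \ref{lem:glue} and \ref{lem:rows} give the output. Each of the $N=O(d^2)$ slices uses $O(\nu^3n^3)$ queries. They are convex combinations of sampled points, so they lie in the cube and do not depend on any answer. The computation has a constant number of rounds. Each round applies polynomially many of the polynomial-time operations of Section~\ref{sec:prelim} to the results of earlier rounds. So bit lengths and running time remain polynomial.

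{\bf Proof of Part 2.} Return to the original coordinates. If $\alpha_i^\top$ is the $i$-th row of $A_{x^*}$, then
\[
1+\alpha_i^\top(x-x^*)=(Ax-b)_i/(Ax^*-b)_i .
\]
This gives the first claim. By (R1), each output row is parallel to exactly one row of $A$. Their ratio gives the corresponding entry of $Ax^*-b$, and a linear system then gives $x^*$.

{\bf Proof of Part 3.} The function $g_1$ is nonconstant by Part 4 of Lemma~\ref{lem:denominator}. Once $A_{x^*}$ is known, we can evaluate $\sigma$ and $\partial_1\sigma$ at any offset. Each value $g_1=(\partial_1\sigma)^\top(\sigma-\tau)$ is then a linear equation for $\tau$, with coefficient vector $\partial_1\sigma\in\one^\perp$.

Query $n-1$ further independent grid points. Suppose the coefficient vectors seen so far do not span $\one^\perp$, and take a nonzero $v\in\one^\perp$ orthogonal to them. By Lemma~\ref{lem:denominator}, $v^\top\partial_1\sigma$ has a nonzero numerator of degree at most $4m$. So the next point enlarges the span except with probability $\delta/(2n)$. Hence the equations determine $\tau$ modulo $\one$ except with probability $\delta/2$.

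{\bf Proof of Part 4.} By \eqref{eq:dual} and Cramer's rule, every exact answer is a rational number with at most $B'=\poly(n,B,\log(1/\delta))$ bits. Continued fractions recover it from any approximation with error less than $2^{-2B'-1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The privacy risk suggested in \cite{lsw24,lsxy24} is real for an observer who can choose queries and receives accurate answers. For almost every dataset, one coordinate of the leverage score gradient near one point reveals all the data in polynomial time. Hiding the target, changing to another polynomial loss, or adding a polynomial regularizer does not prevent recovery of the rows. In contrast, the original inversion problem for a single gradient value is NP-hard in the worst case.

The result has limits. We have not optimized the degree of the running time. We do not treat irregular data, or the cases $d\le2$ and $n\le d+2$. Theorem~\ref{thm:precision} excludes a general algorithm that uses local queries with logarithmically many bits of precision. It leaves open whether such an algorithm exists when $n$ is polynomial in $d$.

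\appendix

\section{Inverting One Gradient is NP-Hard}\label{sec:hard}

The local result of \cite{lsxy24} assumes a good starting point and enough regularization. We show that the problem is intractable without such assumptions. The infimum below is over points with no zero slack.

\begin{theorem}\label{thm:hard}
For every integer $C\geq1$, it is NP-hard to approximate $\inf_xL(x)$ in Definition~\ref{def:inversion} within a factor $d^C$. This holds even if $\tau=b$, $n=2d$, and $A$ has condition number $O(1)$ and at most four nonzero entries per row.
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[problem LO4]{gj79}. The input is a list of triples $C_k$ of Boolean variables. The question is whether some assignment makes exactly one variable true in each triple.

{\bf Construction.} The parameter is $(x,y)$, with a coordinate $x_j$ for each variable and a coordinate $y_k$ for each triple. We may assume that its dimension $d$ is large. Put $\kappa=24/65$, $R=d^{C+1}$ and $\ell_k(x)=\sum_{j\in C_k}x_j-\frac12$. For a small $\epsilon>0$ chosen below, use these pairs of rows:
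\[
\begin{array}{l|l|l|l}
&\text{slacks}&\text{targets}&\text{weight of each row}\\ \hline
\text{variable }j&1\pm x_j&\frac12\pm\kappa&\epsilon/R\\[2pt]
\text{triple }k&1+y_k\pm\epsilon\ell_k(x)&\frac12\pm\frac14&\epsilon
\end{array}
\]
The regularizer equals
\begin{equation}\label{eq:reg}
\frac{\epsilon^2}{R^2}\|x\|_2^2+\epsilon^2\|y\|_2^2+\epsilon^4\sum_k\big(\ell_k(x)+\tfrac12\big)^2 .
\end{equation}
Let $n_j$ be the number of triples containing $j$. Set $c_{x_j}=2\kappa+\epsilon n_j/2$ and $c_{y_k}=0$.

{\bf Expansion in $\epsilon$.} Changing the sign of $\epsilon$ swaps the two rows of each triple. So the Gram matrix of the reweighted rows is even in $\epsilon$. At $\epsilon=0$ it is diagonal. Put $\psi(t)=t/(1+t^2)$. Up to terms of second order in $\epsilon$, the two scores of variable $j$ are $\frac12\mp\psi(x_j)$, and those of triple $k$ are
\[
\frac{(1+y_k)^2}{2(1+y_k\pm\epsilon\ell_k)^2}=\frac12\mp\frac{\epsilon\ell_k}{1+y_k}+O(\epsilon^2).
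\]
With $\phi=(\psi+\kappa)^2$, the first-order Taylor polynomial of $L_\tau$ in $\epsilon$ is therefore
\[
\sum_j\phi(x_j)+\sum_k\Big(\frac1{16}+\frac{\epsilon\,\ell_k(x)}{2(1+y_k)}\Big).
\]

We bound the remainder on $\mathcal B=\{\|x\|_\infty\le R,\ \|y\|_\infty\le\frac14\}$. A basis of $\ker A^\top$ consists of the vectors $e_{j,+}+e_{j,-}$ and $e_{k,+}-e_{k,-}-2\epsilon\sum_{j\in C_k}e_{j,+}$. In this basis, the entries of $M$ are polynomials of constant degree in $(x,y,\epsilon)$, with coefficients of size $\poly(d)$. At $\epsilon=0$, $M$ is diagonal with entries $2+2x_j^2$ and $2(1+y_k)^2$, which are at least $9/8$ on $\mathcal B$.

Formula \eqref{eq:dual} needs only that $A$ has rank $d$ and that no slack vanishes. It follows that, for an integer $D=(dR)^{O(1)}$ with $D\geq d$, we have $M\succeq I$ on $\mathcal B\times[-1/D,1/D]$, and all third partial derivatives of $L_\tau$ in $(x,y,\epsilon)$ are bounded by $D$ there. Choose $\epsilon=1/(DR)$. On $\mathcal B$, each with error at most $D\epsilon^2=\epsilon/R$,
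\begin{equation}\label{eq:g}
g_{x_j}\approx\phi'(x_j)+\frac\epsilon2\sum_{k:j\in C_k}\frac1{1+y_k},\qquad
g_{y_k}\approx-\frac{\epsilon\,\ell_k(x)}{2(1+y_k)^2}.
\end{equation}

{\bf The variable rows.} The only real solutions of $\phi'(t)=2\kappa$ are $0$ and $\frac12$. Substituting into $\phi'=2(\psi+\kappa)\psi'$ shows that both are solutions. On $[0,1)$, the function $\psi+\kappa$ is positive and concave, and $\log\psi'=\log(1-t^2)-2\log(1+t^2)$ is strictly concave. So $\phi'$ is strictly log-concave there, and there is no third solution in this interval. On $[-1,0)$, we have $\psi<0$ and $0\le\psi'<1$, so $\phi'<2\kappa$. For $|t|\ge1$, we have $|\psi'|\le\frac18$, so $|\phi'|\le\frac14$.

By compactness, there is an absolute constant $\gamma>0$ such that $|\phi'(t)-2\kappa|\le\gamma$ forces $t$ to lie within $0.1$ of $\{0,\frac12\}$.

{\bf The gap.} Given a satisfying assignment, let $x$ be half its indicator vector and let $y=0$. Then every $\ell_k$ vanishes, and no slack does. By \eqref{eq:reg} and \eqref{eq:g}, $L\le d\epsilon^2/R^2$.

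Conversely, suppose $L(x,y)\le\epsilon^2/20000$. Then $\|g-c\|_\infty\le\epsilon/100$. By \eqref{eq:reg}, $\|y\|_\infty\le0.01$ and $(x,y)\in\mathcal B$. For large $d$, \eqref{eq:g} gives
\[
|\ell_k(x)|\le2(1.01)^2(0.01+1/R)\le0.1,\qquad |\phi'(x_j)-2\kappa|\le(d+2)\epsilon\le\gamma .
\]
Round each $x_j$ to the nearest point of $\{0,\frac12\}$. Afterwards $|\ell_k|\le0.4$ and $\ell_k$ is a multiple of $\frac12$, so $\ell_k=0$. This is a satisfying assignment. The ratio of the two thresholds is $R^2/(20000d)$, which exceeds $d^C$ for large $d$.

{\bf Normalization.} For large $d$ we have $2I\preceq A^\top A\preceq3I$. Multiply row $i$ of $(A,b)$ by $\tau_i/b_i$, and divide $w_i$ by $|\tau_i/b_i|$. These factors are bounded above and below in absolute value by positive constants. The function $L$ is unchanged, and now $b=\tau$.
\end{proof}

\section{High Precision is Necessary}\label{sec:precision}

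\begin{theorem}\label{thm:precision}
Let $d=3$, $b=-\one$, $\tau=0$, $x^*=0$ and $\rho=1/300$. Draw the entries of $A$ independently from $n^C$ equally spaced points of $[-1,1]$, where $C$ is a large constant, and condition on regularity. Suppose an algorithm outputs the set of rows of $A$ with probability at least $\frac12$, for every way of answering its queries with error at most $2^{-\beta}$ in each coordinate, where $\beta\geq1$. Then $\beta=\Omega(n^{1/4})$, regardless of the running time and the number of queries.
\end{theorem}

\begin{proof}
Let the columns of $U$ be an orthonormal basis of the column space of $A$, and let $u_i^\top$ be its rows. For complex $x$ with $\|x\|_\infty\le1/30$, each slack satisfies $|s_i-1|\le0.1$, so $|s_i^{-2}-1|\le\frac14$. Hence $\|U^\top S^{-2}U-I\|\le\frac14$. The functions
\[
\sigma_i=s_i^{-2}\,u_i^\top(U^\top S^{-2}U)^{-1}u_i
\]
are thus holomorphic on this polydisc, and $|\sigma_i|\le2\|u_i\|_2^2$. So $L_\tau=\frac12\sum_i\sigma_i^2$ is holomorphic and bounded by $6$. By Cauchy's estimate, its Taylor coefficients of degree $e$ have absolute value at most $6\cdot30^e$.

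Truncate the series at degree $O(\beta)$, and round its $O(\beta^3)$ coefficients to $O(\beta)$ bits each. With suitable constants, the gradient of the resulting polynomial is within $2^{-\beta}$ of $g$ on $[-\rho,\rho]^3$. Use it to answer all queries. There are only $2^{O(\beta^4)}$ such polynomials. So, for fixed random bits, the algorithm has at most $2^{O(\beta^4)}$ possible outputs.

By Lemma~\ref{lem:generic}, the data is regular with probability at least $\frac12$. After conditioning, each set of rows has probability at most $2\,n!\,n^{-3Cn}\le2^{-n}$. The success probability is therefore at most $2^{O(\beta^4)-n}$.
\end{proof}

\end{document}
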